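# The Query Cost of Index-free Local Clustering on Labeled Graphs: A Lazy Sampling Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much of a labeled graph an index-free algorithm must read to find a cluster of small label-aware motif (LAM) conductance. Given query labels $L_q$, the LAM graph weights each edge by $\lambda$ times a label-weighted triangle count, plus the constant $1-\lambda$. Suppose that a cluster is a small part of the graph and has ordinary volume at most $b$, LAM volume about $W$, and LAM conductance at most a small constant times $\Phi^2/\log b$. Our algorithm receives $b$, $W$, $\Phi$ and a seed drawn from the cluster by LAM degree. With probability $0.9$, it returns a set containing the seed, of volume $O(b)$ and LAM conductance at most $\Phi$. Its expected number of queries is
$$O\!\left(\frac{|L_q|^3\,b^2\log b}{\Phi\,W}\right),$$
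regardless of the graph size and the maximum degree. Thus more triangles make the search cheaper.

We prove a lower bound that matches up to the factor $\log b$. It holds for $\lambda\ge 1/4$, small $\Phi$ and an explicit range of $b$ and $W$, provided that the cluster is rich in triangles or $\lambda$ is close enough to $1$. For fixed $|L_q|$ and fixed small $\Phi$, it follows that the worst-case cost is, up to logarithmic factors, $b/(1-\lambda)$ for $1/4\le\lambda\le1-1/b$ and $b^2$ for $\lambda=1$.

## 1 INTRODUCTION

Triangles are widely used to reweight a graph before clustering it [5, 16, 17]. On a labeled graph, the relevant triangles depend on the query. The LAM framework [3] therefore builds no index, and counts the triangles on an edge when a diffusion from the seed first needs that edge. It also adds the constant $1-\lambda$ to every weight, so that the weighted graph does not fall apart.

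In this paper, we ask what the absence of an index costs. *How many queries to the original graph are needed to find a cluster of small LAM conductance, and how does the answer depend on $\lambda$?*

**Example 1.1.** Let the cluster be a clique on $k$ nodes that all carry the single query label, joined to a much larger graph by a few edges. Take $\lambda=0.4$, the default in [3]. Computing its weights exactly means reading $\Theta(k^2)$ edges, which span $\Theta(k^3)$ triangles. For fixed $\Phi$, our algorithm makes $O(k\log k)$ queries.

**Prior works.** The algorithm of [3] takes $O(d_{max}L_{max}/\epsilon)$ time, where $d_{max}$ is the maximum degree, $L_{max}$ is the maximum number of labels on a node, and $\epsilon$ is the push tolerance. This approach has two costs. First, it examines every edge of every pushed node. Second, it intersects two neighbor lists for each such edge. We show that both can be avoided with a Cheeger-type guarantee on the output.

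**Our work.** We sample all edges at one common rate and test one random wedge per sample. The samples of an edge are drawn when either endpoint is first opened. The algorithm therefore explores a single undirected random graph without constructing it. The sampling error is proportional to ordinary volume, so we modify the diffusion to charge for ordinary volume as well as weighted volume.

Our contributions are as follows.

- We show that lazy sampling approximates all cuts inside an adaptively explored region, at a rate independent of the graph size (Section 3).
- We give an index-free algorithm with the query bound above, for a random seed in a small cluster of known scale and conductance at most a small constant times $\Phi^2/\log b$ (Section 4).
- We prove nearly matching lower bounds for $\lambda\ge1/4$, small $\Phi$ and outputs of volume $O(b)$, in the ranges of Theorem 5.1. For fixed $|L_q|$ and $\Phi$, a constant term $1-\lambda>0$ lowers the worst-case query complexity from quadratic to nearly linear (Section 5).

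## 2 PRELIMINARIES & LITERATURE REVIEW

### 2.1 Notations and Problem Formulation

**Notations.** Let $G=(V,E)$ be a simple graph without isolated nodes, not necessarily connected. Node $u$ has neighbors $\mathcal N(u)$, degree $d(u)$ and labels $L(u)$. For a nonempty query $L_q$, put $a(u)=|L(u)\cap L_q|$ and $\Lambda=|L_q|^3$. For $\lambda\in[0,1]$, the LAM weight [3] of an edge is
$$w_M(u,v)=(1-\lambda)+\lambda\sum_{z\in\mathcal N(u)\cap\mathcal N(v)}a(u)a(v)a(z).$$
Let $d_M(u)$ be the weighted degree. We write $\mathrm{vol}(H)$ and $\mathrm{vol}_M(H)$ for the sums of $d$ and $d_M$ over $H$, and $\mathrm{cut}_M(H)$ for the weight of the edges leaving $H$. The LAM conductance is
$$\phi_M(H)=\frac{\mathrm{cut}_M(H)}{\min\{\mathrm{vol}_M(H),\mathrm{vol}_M(V\setminus H)\}},$$
defined when the denominator is positive. The case $\lambda=1$, $a\equiv1$ is the usual triangle conductance.

**Access model.** A *query* returns $d(u)$, $a(u)$, the $i$-th neighbor of $u$, or whether two nodes are adjacent. An algorithm may query or output only the seed and nodes returned by earlier queries. In time bounds, queries, arithmetic, dictionary operations and uniform or Poisson draws have unit cost.

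**Definition 1.** For an integer $b\ge2$ and $W>0$, a set $S$ is a *$(b,W,\phi)$-cluster* if
$$\mathrm{vol}(S)\le b,\quad W\le \mathrm{vol}_M(S)\le2W,\quad \phi_M(S)\le\phi,\quad \mathrm{vol}_M(V)\ge4000W.$$
A *random seed* of $S$ is a node $s\in S$ drawn with probability $d_M(s)/\mathrm{vol}_M(S)$.

Given such a seed, the task is to return $H\ni s$ with $\mathrm{vol}(H)=O(b)$ and $\phi_M(H)\le\Phi$. This corresponds to Stage I of [3]. We do not study the peeling stage that follows it.

### 2.2 Related Work

**Local clustering with explicit weights.** The push-and-sweep method is due to Andersen, Chung and Lang [1, 2]. Cui, Wei and Yang [7] accelerate it and survey further recent speedups. Their clustering algorithm makes $O(b\log|V|)$ queries on an unweighted graph. Our analysis follows the outline of [2]. As in [2, 7, 10], we leave residual mass on pushed nodes to bound the explored volume.

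**Motif clustering.** Motif conductance was developed in [5, 16], and mixtures of edge and triangle weights appear in [11]. Table 1 lists the closest algorithms. Motif cut sparsifiers [13] are also related, but are built from the whole graph. We know of no earlier bound of the form $b^2/W$ for local motif clustering, and no matching lower bound.

**Table 1: How motif weights are obtained.**

| Method | Weights | Local and index-free |
|---|---|---|
| MAPPR [17] | Precomputed exactly | ✘ |
| SMGP [12] | Sampled over the whole graph | ✘ |
| LAM [3] | Computed exactly on demand | ✔ |
| TGLC* [18] | Implicit in triangle-weighted random walks | ✔ |
| Ours | Sampled on demand, on sampled edges | ✔ |

**Tools.** Working from the lower-degree endpoint of an edge goes back to [6] and is used for sublinear triangle counting in [8]. Sparsifiers with error proportional to volume are studied in [4]. Our concentration argument uses Tropp's matrix martingale method [14, 15]. Our lower bound uses degree-preserving edge switches, as in [8, 9].

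## 3 THE SAMPLED LAM GRAPH

In this section, we define a random approximation of the LAM graph and show that it is accurate wherever a local algorithm looks.

### 3.1 Transformation by Lazy Sampling

**Definition 2 (Probe).** Let $e=\{u,v\}$ with $m_e=d(u)\le d(v)$, ties being broken by node identifier. A *probe* of $e$ draws $z$ uniformly from $\mathcal N(u)$ and returns
$$\xi=(1-\lambda)+\lambda\, m_e\,a(u)a(v)a(z)\,\mathbb I[z\in\mathcal N(v)].$$

A probe takes $O(1)$ queries and satisfies
$$\mathbb E\,\xi=w_M(e),\qquad 0\le\xi\le\Lambda m_e.\tag{1}$$

**Definition 3 (Sampled LAM Graph).** Fix a rate $\rho>0$. Independently for each edge $e$, draw $N_e\sim\mathrm{Poisson}(\rho)$ and make $N_e$ independent probes. Let $\hat w(e)$ be their sum divided by $\rho$. The resulting weighted graph is $\hat G$, with degrees $\hat d$, volumes $\widehat{\mathrm{vol}}$, cuts $\widehat{\mathrm{cut}}$ and Laplacian $\hat{\mathcal L}$.

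By (1), $\mathbb E\,\hat w(e)=w_M(e)$. The rate may be much smaller than $1$.

To *open* a node $u$, draw $\mathrm{Poisson}(\rho d(u))$ uniform positions in its neighbor list. Discard those that lead to open nodes, probe the others, and store the results at both endpoints. By Poisson splitting, every edge from $u$ to an unopened node receives an independent $\mathrm{Poisson}(\rho)$ number of probes. The other edges at $u$ were sampled earlier.

We may therefore regard $\hat G$ as drawn in advance, independently of the seed. Opening $u$ reveals $N_e$ and $\hat w(e)$ for **all** edges at $u$, using $\rho d(u)$ draws in expectation.

### 3.2 Theoretical Properties of the Sampled Graph

**Theorem 3.1.** *Suppose that an algorithm opens nodes adaptively, and that their total volume never exceeds an integer $B$. Let $\eta>0$, $\ell=\ln(200B)$ and $\rho=2\Lambda\ell/\eta$. With probability at least $0.98$, every set $H$ of opened nodes satisfies*
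$$\tfrac12\mathrm{cut}_M(H)-\eta\,\mathrm{vol}(H)\le\widehat{\mathrm{cut}}(H)\le2\,\mathrm{cut}_M(H)+\eta\,\mathrm{vol}(H),\tag{2}$$
$$\tfrac12\mathrm{vol}_M(H)-\eta\,\mathrm{vol}(H)\le\widehat{\mathrm{vol}}(H)\le2\,\mathrm{vol}_M(H)+\eta\,\mathrm{vol}(H).\tag{3}$$

*Proof.* List the edges in the order in which they are revealed, including those with $N_e=0$. There are at most $B$ of them. Each is determined before its own samples are seen. Number their endpoints in order of first appearance, and use these numbers as coordinates of $\mathbb R^{2B}$.

For a revealed edge $e=\{u,v\}$, put
$$y_e=\frac{\mathbf 1_u}{\sqrt{d(u)}}-\frac{\mathbf 1_v}{\sqrt{d(v)}},\qquad A_e=y_ey_e^\top,\qquad \beta_e=\|y_e\|^2\le\frac2{m_e}.$$
Since $A_e/\beta_e$ is a projection, conditionally on the past we have, for real $t$,
$$\log\mathbb E\exp\big(t\hat w(e)A_e\big)=\frac{\rho}{\beta_e}\,\mathbb E\big[e^{t\beta_e\xi/\rho}-1\big]\,A_e.$$
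Let $\Delta=2\Lambda/\rho$, so that $\beta_e\xi/\rho\in[0,\Delta]$ by (1). On $[0,1]$ we have $e^z-1\le2z$ and $e^{-z}-1\le-z/2$. Hence
$$\log\mathbb E\, e^{\hat w(e)A_e/\Delta}\preceq \frac{2w_M(e)}{\Delta}A_e,\qquad 
\log\mathbb E\, e^{-\hat w(e)A_e/\Delta}\preceq-\frac{w_M(e)}{2\Delta}A_e.$$

For a fixed symmetric matrix $Z$ and a random symmetric matrix $X$, [15, Corollary 3.3] gives $\mathbb E\,\mathrm{tr}\exp(Z+X)\le\mathrm{tr}\exp(Z+\log\mathbb E e^X)$. Also, $\mathrm{tr}\exp$ is monotone in the semidefinite order. Thus $\mathrm{tr}\exp$ of the partial sums of
$$Z^+=\frac1\Delta\sum_e\big(\hat w(e)-2w_M(e)\big)A_e,\qquad Z^-=\frac1\Delta\sum_e\big(\tfrac12w_M(e)-\hat w(e)\big)A_e$$
gives two supermartingales starting at $2B$. We pad both sums to $B$ terms with zeros.

By Markov's inequality, each of $Z^\pm$ has an eigenvalue above $\ell$ with probability at most $2Be^{-\ell}=0.01$. If neither does, evaluate their quadratic forms at $\sum_{u\in H}\sqrt{d(u)}\,\mathbf 1_u$. All edges at $H$ have been revealed and $\Delta\ell=\eta$, so we obtain (2). Summing (2) over the singletons of $H$ gives (3). □

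## 4 INDEX-FREE LOCAL CLUSTERING

We first describe the algorithm, then prove its guarantee, and finally bound its cost.

### 4.1 Index-free Sampling Algorithm

Given $b$, $W$ and $\Phi\in(0,1]$, set
$$\theta=\frac{W}{1000b},\quad \epsilon=\frac1{1000W},\quad B=\frac1{\epsilon\theta}=10^6b,\quad \ell=\ln(200B),$$
$$\alpha=\frac{\Phi^2}{400\ell},\quad \eta=\frac{\Phi\theta}{20},\quad\rho=\frac{2\Lambda\ell}{\eta}.$$
The constants are not optimized. The *mass* of a node is
$$\mu(u)=\hat d(u)+\theta\nu(u),\qquad\text{where}\quad \nu(u)=d(u)+\frac1\rho\sum_{e\ni u}N_e.$$
It is known once $u$ is open. We write $\mu(H)$ and $\nu(H)$ for sums over $H$. The first term of $\nu$ pays for the sampling error and for opening $u$, and the second pays for pushes.

**Algorithm 1: Sampled LAM Clustering**

```
Input: seed s, query labels L_q, parameters λ, b, W, Φ
x ← 0;  r ← indicator vector of s;  open s
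while one of the following rules applies do
    Open: if u is unopened and r(u) ≥ εθ·d(u), open u
    Push: if u is open and r(u) ≥ 2ε·μ(u), then
        δ ← (r(u) − ε·μ(u)) / (μ(u) + d̂(u)/α)
        x(u) ← x(u) + δ;   r(u) ← ε·μ(u)
        r(v) ← r(v) + δ·ŵ(u,v)/α  for each v with ŵ(u,v) > 0
return the set H_t = {u : x(u) > t}, t ≥ 0, with the smallest ψ(H_t)
```

The sweep uses the score
$$\psi(H)=\frac{\widehat{\mathrm{cut}}(H)+\eta\,\mathrm{vol}(H)}{\widehat{\mathrm{vol}}(H)},$$
which is taken to be infinite when the denominator is zero.

**Theorem 4.1.** *Let $S$ be a $(b,W,\phi)$-cluster with $\phi\le\alpha/1000=\Theta(\Phi^2/\log b)$, and let $s$ be a random seed of $S$. For every $\lambda\in[0,1]$, with probability at least $0.9$, Algorithm 1 returns a set $H$ with*
$$s\in H,\qquad\phi_M(H)\le\Phi,\qquad \mathrm{vol}(H)\le10^6b,\qquad\mathrm{vol}_M(H)\le2000W.$$
*In expectation it makes $O(Q)$ queries and takes $O(Q+\min\{Q,b\}\,\Phi^{-2}\log b)$ time, where*
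$$Q=\frac{\Lambda b^2\log b}{\Phi W}.$$

### 4.2 Quality Analysis

The idea is to show that much of the diffusion settles on the sampled degrees $\hat d$, rather than on the added mass $\theta\nu$. Some level set then has a small score, and Theorem 3.1 transfers this to the true weights. We begin with the invariants. Put $A=\hat{\mathcal L}/\alpha+\mathrm{diag}(\mu)$.

**Lemma 4.2.** *Throughout the algorithm, $x,r\ge0$ and $Ax=\mathbf 1_s-r$. The open nodes have volume at most $B$, and*
$$\sum_u\mu(u)x(u)+\epsilon\,\mu(\mathrm{supp}\,x)\le1.\tag{4}$$
*The sum of $\mu(u)$ over all pushes is at most $2/(\epsilon\alpha)$. In particular, the algorithm terminates.*

*Proof.* A push preserves nonnegativity and the identity $Ax=\mathbf 1_s-r$. Summing its coordinates gives $\sum_u\mu(u)x(u)+\sum_ur(u)=1$.

Since $\mu(u)\ge\theta d(u)$, every open node retains $r(u)\ge\epsilon\theta d(u)=d(u)/B$. This includes the seed, because $d(s)\le B$. The volume bound follows. Every pushed node retains $r(u)\ge\epsilon\mu(u)$, which gives (4).

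Finally, $\hat d\le\mu$ and $\alpha\le1$ imply $\delta\ge\epsilon\alpha/2$. A push at $u$ therefore increases $\sum_v\mu(v)x(v)$ by at least $\epsilon\alpha\mu(u)/2$. □

Let $\mathcal E$ be the event in Theorem 3.1.

**Lemma 4.3.** *With probability at least $0.9$, $\mathcal E$ holds and the final vector satisfies $\sum_u\hat d(u)x(u)\ge1/2$.*

*Proof.* The matrix $A$ is symmetric and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. So $R=A^{-1}$ is symmetric and entrywise nonnegative. Also $R\mu=\mathbf 1$.

At termination $r\le2\epsilon\mu$ at every node, open or not. Hence $x\ge R\mathbf 1_s-2\epsilon\mathbf 1$, and
$$\sum_u\hat d(u)x(u)\ge1-Y_s-2\epsilon\,\widehat{\mathrm{vol}}(S),\tag{5}$$
where
$$Y_s=1-\sum_{u\in S}\hat d(u)R_{us}=\sum_{u\notin S}\mu(u)R_{us}+\theta\sum_{u\in S}\nu(u)R_{us}\ge0.$$

Let $y=R\,\mathrm{diag}(\mu)\mathbf 1_S$, whose entries lie in $[0,1]$. Summing the equations $Ay=\mathrm{diag}(\mu)\mathbf 1_S$ over the nodes outside $S$ gives
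$$\sum_{u\notin S}\mu(u)y(u)=\frac1\alpha\sum_{v\in S,\,u\notin S}\hat w(u,v)\big(y(v)-y(u)\big)\le\frac{\widehat{\mathrm{cut}}(S)}\alpha.$$
Therefore $\sum_{v\in S}\mu(v)Y_v\le\widehat{\mathrm{cut}}(S)/\alpha+\theta\nu(S)$. The right side has expectation at most $2\phi W/\alpha+2\theta b\le0.004W$.

On $\mathcal E$, inequality (3) and $\eta\le\theta$ give $d_M(s)\le2\mu(s)$. The seed is independent of $\hat G$, so
$$\Pr\big[d_M(s)\le2\mu(s),\ Y_s>\tfrac14\big]\le\mathbb E\sum_{v\in S}\frac{2\mu(v)}W\cdot4Y_v\le0.032.$$
Markov's inequality also gives $\Pr[2\epsilon\,\widehat{\mathrm{vol}}(S)>1/4]\le0.016$. Since $\mathcal E$ fails with probability at most $0.02$, the lemma follows from (5). □

**Lemma 4.4.** *Every nonempty $H_t$ contains $s$. If $\sum_u\hat d(u)x(u)\ge1/2$, then $\psi(H_t)\le\Phi/5$ for some $t\ge0$.*

*Proof.* The sum of $Ax$ over a nonempty $H_t$ is positive. Since $Ax\le\mathbf 1_s$, the set contains $s$.

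Let $z(u)=\ln(1+x(u)/\epsilon)\ge0$. By (4), $x(s)\le1/\theta$, so $z(s)\le\ln(1+B)\le\ell$. Multiplying $Ax\le\mathbf 1_s$ by $z^\top$ gives
$$\sum_{\{u,v\}\in E}\hat w(u,v)\,(x(u)-x(v))(z(u)-z(v))\le\alpha\ell.$$
The logarithmic mean is at most the arithmetic mean, so
$$(x(u)-x(v))^2\le(x(u)-x(v))(z(u)-z(v))\Big(\epsilon+\frac{x(u)+x(v)}2\Big).$$
By (4), the last factor has $\hat w$-weighted sum at most $1$ over the edges meeting $\mathrm{supp}\,x$. Cauchy–Schwarz over these edges yields
$$\int_0^\infty\widehat{\mathrm{cut}}(H_t)\,dt=\sum_{\{u,v\}\in E}\hat w(u,v)|x(u)-x(v)|\le\sqrt{\alpha\ell}=\frac\Phi{20}.$$
Similarly,
$$\eta\int_0^\infty\mathrm{vol}(H_t)\,dt=\eta\sum_ud(u)x(u)\le\frac\eta\theta=\frac\Phi{20},\qquad\int_0^\infty\widehat{\mathrm{vol}}(H_t)\,dt\ge\frac12.$$
Comparing the integrals proves the claim. □

*Proof of the output guarantee in Theorem 4.1.* Assume the event of Lemma 4.3. The output $H$ contains $s$, consists of open nodes, and has $\psi=\psi(H)\le\Phi/5$. By (2) and (3),
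$$\mathrm{cut}_M(H)\le2\psi\,\widehat{\mathrm{vol}}(H),\qquad\mathrm{vol}_M(H)\ge\tfrac12(1-\psi)\,\widehat{\mathrm{vol}}(H).$$
Their ratio is at most $4\psi/(1-\psi)\le\Phi$. By (3) and (4),
$$\mathrm{vol}_M(H)\le2\mu(H)\le2000W\le\tfrac12\mathrm{vol}_M(V),$$
so this ratio is $\phi_M(H)$. Lemma 4.2 gives $\mathrm{vol}(H)\le B$. □

### 4.3 Complexity Analysis

*Proof of the cost bounds in Theorem 4.1.* Each node is chosen for opening before its draws are made. By Lemma 4.2, the expected number of draws is at most $\rho B=O(Q)$, and each takes $O(1)$ queries. Every node considered, other than the seed, is found by a draw. The seed's constant cost is absorbed because $W\le\Lambda b^2$ by (1).

The number of positive-weight edges at $u$ is at most
$$\min\Big\{d(u),\sum_{e\ni u}N_e\Big\}\le\min\{1,\rho\}\,\frac{\mu(u)}\theta.$$
A pushed node with no such edge must be the seed, and it is pushed only once. Keeping the eligible nodes in a queue, Lemma 4.2 bounds the time of all pushes by
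$$O\big(1+\min\{1,\rho\}B/\alpha\big)=O\big(\min\{Q,b\}\,\Phi^{-2}\log b\big).$$
The sweep sorts $O(\min\{Q,b\})$ nodes in expectation and scans the stored samples once. □

## 5 LOWER BOUNDS

We now address two questions:

- Is the factor $\Lambda b^2/(\Phi W)$ necessary (Sections 5.1 and 5.2)?
- How does the worst case depend on $\lambda$ (Section 5.3)?

Write $T=W/(\lambda\Lambda)$. In our instances, $T$ is proportional to the number of triangles in the cluster.

**Theorem 5.1.** *There are absolute constants $c,\Phi_0\in(0,1)$ with the following property. Let $\lambda\in[1/4,1]$, $0<\phi\le\Phi\le\Phi_0$, $C\ge1$, $b\ge2/\Phi$ and $2/\Phi\le T\le b^{3/2}$. Assume that*
$$\text{(i) } T\ge b/\Phi\qquad\text{or}\qquad\text{(ii) } 1-\lambda\le c\,\phi W/b.$$
*Then there are $b'=\Theta(b)$, $W'=\Theta(W)$ and a distribution over labeled graphs with a $(b',W',\phi)$-cluster $S$ for which the following holds. Suppose that an algorithm receives a random seed $s$ of $S$ and, with probability at least $2/3$, returns $H\ni s$ with $\mathrm{vol}(H)\le Cb$ and $\phi_M(H)\le\Phi$. Then its expected number of queries is*
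$$\Omega\!\left(\frac{\Lambda b^2}{C^2\,\Phi W}\right).$$

We build an easily found core and attach many small *units* to it. Together the units carry somewhat more than a $\Phi$ fraction of the weight, so a valid output must meet many of them. When triangles are plentiful, there are so many units that listing them gives the bound. When triangles are scarce, each unit is hidden.

### 5.1 Hard Instances

Give every node all query labels, and put $g=\lambda\Lambda\ge1/4$. An edge in $t\ge1$ triangles has weight between $gt$ and $4gt$.

Round $b$ up and $T$ down to powers of two, and reset $W=gT$. Put $\tau=T/b$, so that $\tau^2\le b$. Conditions (i) and (ii) now give $\tau\ge1/(4\Phi)$ and $1-\lambda\le4c\phi W/b$, respectively.

Let $\sigma$ be the power of two in $[c_2\Phi,2c_2\Phi)$, where the absolute constant $c_2\ge8$ is fixed in Lemma 5.2. We take $\Phi_0$ small enough that $\sigma$ is below any required absolute constant.

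**Core and pages.** Let $k=\max\{2,\tau\}$ and $P=T/k^2$. Then $P\ge k$ and $Pk\le b$. The *core* $K$ is a clique on $k$ nodes. There are $P$ *pages*, each a node adjacent exactly to $K$.

**Case A: $\sigma\tau\ge2$.** Here $k=\tau$. Split $K$ into $1/\sigma$ blocks of size $j=\sigma\tau$. Add $n=b/j$ nodes, each adjacent exactly to one block, with equally many for each block. Each new node is a unit.

**Case B: $\sigma\tau\le1$.** Condition (i) fails, so (ii) holds. Put $n=\sigma T$ and $D=b/n$. Both are integers. Also $k$ divides $n$, because $\sigma b,\sigma T\ge8$. Attach $n/k$ independent copies of the following gadget to each core node.

A gadget has four sets $X,Y,X',Y'$ of $D$ nodes each. Its core node is adjacent to all of $X\cup Y$. One *hidden cell* is chosen uniformly from $[D]^2$. Cell $(i,i')$ contributes the edges
$$\begin{cases}x_ix'_{i'}\ \text{ and }\ y_{i'}y'_i&\text{if it is not hidden,}\\ x_iy_{i'}\ \text{ and }\ x'_{i'}y'_i&\text{if it is hidden.}\end{cases}$$
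These edges occupy position $i'$ in the lists of $x_i$ and $y'_i$, and position $i$ in the lists of $y_{i'}$ and $x'_{i'}$. Each node of $X'\cup Y'$ also receives more than $Cb$ private leaves.

Degrees do not depend on the hidden cell, and each query depends on the status of at most one cell. The gadget creates exactly one triangle, formed by its core node and the hidden pair $\{x_i,y_{i'}\}$. This pair is the unit.

**The cluster.** In both cases, $S$ consists of the core, the pages and the $n\ge8$ units. We add a disjoint clique whose degrees exceed $Cb$ and whose LAM volume exceeds $4000\,\mathrm{vol}_M(S)$.

Counting edges gives $\mathrm{vol}(S)\le9b$. The number of triangles meeting $S$ is $\binom k3+P\binom k2+O(\sigma T)=\Theta(T)$, and all of them lie in $S$.

No edge leaves $S$ in Case A. In Case B, at most $4b$ edges leave, each of weight $1-\lambda$, so $\mathrm{cut}_M(S)\le16c\phi W$. Hence $\mathrm{vol}_M(S)=\Theta(W)$ with absolute constants. For small $c$, the set $S$ is a $(9b,W',\phi)$-cluster with $W'=\mathrm{vol}_M(S)$. Neither volume of $S$ depends on the hidden cells.

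We use four properties of the construction.

1. All core nodes have the same LAM degree. The core–page edges have equal weights, with total $\Gamma\ge gPk(k-1)\ge W/2$.
2. Every unit has the same weight $\gamma$ to $K$, and every core node has weight $n\gamma/k$ to the units. Moreover, $\sigma W/2\le n\gamma=O(\sigma W)$.
3. Every page and every node of a unit sends at least a third of its LAM degree to $K$. In Case B this uses $(1-\lambda)D\le4c\phi g/\sigma\le g$.
4. Every node outside $S$ of degree at most $Cb$ sends at least half of its LAM degree to nodes of degree greater than $Cb$.

### 5.2 Query Analysis

**Lemma 5.2.** *Every $H$ with $\mathrm{vol}(H)\le Cb$ and $\phi_M(H)\le\Phi$ meets at least $n/4$ units.*

*Proof.* Let $H$ contain a fraction $p$ of the core and a fraction $q$ of the pages.

By property 3, its pages and unit nodes have LAM volume at most $3(\mathrm{cut}_M(H)+\mathrm{vol}_M(H\cap K))$. No node of degree greater than $Cb$ belongs to $H$, so property 4 gives $\mathrm{vol}_M(H\setminus S)\le2\,\mathrm{cut}_M(H)$. Therefore
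$$\mathrm{vol}_M(H)\le5\,\mathrm{cut}_M(H)+4p\,\mathrm{vol}_M(S).\tag{6}$$

Suppose that $p\le1/2$. The core–page edges give
$$\mathrm{cut}_M(H)\ge\Gamma(p+q-2pq)\ge pW/2.$$
Then (6) gives $\mathrm{vol}_M(H)=O(\mathrm{cut}_M(H))$, which contradicts $\phi_M(H)\le\Phi_0$ for small $\Phi_0$.

So $p>1/2$, and $H\cap K$ has weight at least $n\gamma/2$ to the units. If $H$ meets fewer than $n/4$ units, then $\mathrm{cut}_M(H)\ge n\gamma/4\ge\sigma W/8$. On the other hand, (6) and $\Phi\le1/10$ give $\mathrm{cut}_M(H)\le8\Phi\,\mathrm{vol}_M(S)=O(\Phi W)$. This is a contradiction once $c_2$ is large enough. □

*Proof of Theorem 5.1.* A query reveals at most one new node. By Lemma 5.2, a successful run makes at least $n/4-1\ge n/8$ queries. In Case A, $n=b^2/(\sigma T)$, which proves the theorem.

In Case B, $nD^2=b^2/(\sigma T)$, so we need a bound of $\Omega(nD^2/C^2)$. The same argument suffices if $D<32C$. Assume that $D\ge32C$.

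By properties 2 and 3, the seed lies in a unit with probability $O(\sigma)\le1/6$. Condition on its being a core node or a page. It is then independent of the hidden cells, and the success probability is at least $1/2$. Let $\bar q$ be the conditional expected number of queries. Whenever a query depends on a cell, we tell the algorithm whether that cell is hidden, and call the cell *tested*.

Call a gadget *settled* once its hidden cell, or at least half of its cells, have been tested. Given the transcript, the hidden cell of an unsettled gadget is uniform among more than $D^2/2$ untested cells. A new test therefore finds it with probability at most $2/D^2$. Counting both ways of settling a gadget, the expected number of settled gadgets is at most $4\bar q/D^2$.

Nodes in the sets $X\cup Y$ have degree $D+1$. We may assume that the output contains at most $Cb/D$ of them, since otherwise it fails. Given the transcript, such a node in an unsettled gadget belongs to the hidden pair with probability at most $2/D$. So the output meets at most $2Cb/D^2=2Cn/D\le n/16$ units of unsettled gadgets in expectation.

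Lemma 5.2 now gives
$$\frac n8\le\frac{4\bar q}{D^2}+\frac n{16},$$
and hence $\bar q\ge nD^2/64$. The unconditional expectation is at least $5\bar q/6$. □

### 5.3 The Role of λ

Conditions (i) and (ii) can be dropped at a cost polynomial in $\phi$. We use instead the condition $W\ge(1-\lambda)b$, which always holds when $b$ and $W$ are the actual volumes of a set.

**Corollary 5.3.** *In Theorem 5.1, replace "(i) or (ii)" by $W\ge(1-\lambda)b$ and $b\ge c^{-3}\phi^{-5}$. Then the lower bound $\Omega(\phi^4\Lambda b^2/(C^2\Phi W))$ holds.*

*Proof.* If (i) holds, apply the theorem. Otherwise $T<b/\phi$. Put $b_1=c\phi b$ and $C_1=C/(c\phi)$. Then $b_1\ge2/\Phi$ and $T\le b_1^{3/2}$, and (ii) holds for $b_1$. Apply the theorem with $b_1$ and $C_1$, noting that $C_1b_1=Cb$. □

For fixed $\Phi$ and the largest $\phi$ allowed in Theorem 4.1, this loses only a polylogarithmic factor. We finally take the worst case over $W$.

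**Corollary 5.4.** *Fix $|L_q|$ and $\Phi\le\Phi_0$, and let $\phi=\alpha/1000=\Theta(1/\log b)$. Consider the task of Section 2.1 for clusters of volume at most $b$ and conductance at most $\phi$, with both volumes given and success probability $2/3$. Up to factors of $\log b$, its worst-case query complexity is*
$$\frac b{1-\lambda}\quad\text{for }\ \tfrac14\le\lambda\le1-\tfrac1b,\qquad\qquad b^2\quad\text{for }\lambda=1.$$

*Proof.* Apply Theorem 4.1 with the actual volumes. We have $\mathrm{vol}_M(S)\ge(1-\lambda)\mathrm{vol}(S)$. For $\lambda=1$, the weights are integers, so $\mathrm{vol}_M(S)\ge1$. These inequalities give the upper bounds.

For the lower bounds, take
$$W=\max\Big\{\frac{(1-\lambda)b}{c\phi},\ \frac{2\lambda\Lambda}\Phi\Big\}.$$
Then (ii) holds, and $2/\Phi\le T\le b^{3/2}$ for large $b$. We have $W=O((1-\lambda)b\log b)$ in the first range and $W=O(1)$ for $\lambda=1$. Theorem 5.1, with $b$ reduced by a constant factor, completes the proof. □

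## 6 CONCLUSION

We determined the query cost of index-free LAM clustering under a Cheeger-type promise. In the ranges of Theorem 5.1, it is $|L_q|^3b^2/(\Phi W)$ up to one logarithmic factor. A cluster that is rich enough in triangles can thus be handled without reading most of its edges. The term $1-\lambda$, introduced in [3] to prevent fragmentation, also controls the worst-case cost of the search.

Two questions remain open. We have not shown that the running time, as opposed to the number of queries, is optimal in $\Phi$. We also do not know the exact dependence on $\Phi$ and $\phi$ when neither (i) nor (ii) holds.
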